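# A Short Convergence Proof for an Inertial Derivative-Free Projection Method for Monotone Equations With Convex Constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We give a short, self-contained proof of the convergence theorem of Abubakar, Kumam and Ibrahim for their inertial derivative-free projection method. If the operator is continuous and monotone on $\mathbf R^n$, has a zero in the closed convex feasible set, and the inertial displacements have summable norms, then every infinite sequence of iterates converges to a feasible zero. The Lipschitz condition of the original statement is not needed. The proof rests on the observation that the argument showing that the line search terminates, when applied at a cluster point, also shows that this point is a solution. No telescoping sum and no analysis of rejected step-sizes is required.

**INDEX TERMS** Monotone equations, inertial method, hyperplane projection, line search, global convergence.

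## I. INTRODUCTION

Let $\mathbf E\subset\mathbf R^n$ be nonempty, closed and convex, and let $T:\mathbf R^n\to\mathbf R^n$ be continuous and monotone. This paper concerns the constrained equation

$$T(y)=0,\qquad y\in\mathbf E. \tag{1}$$

Such equations occur in signal recovery, equilibrium models and regularized regression [1]–[3]. Many derivative-free methods for (1) descend from the hyperplane projection method of Solodov and Svaiter [4]. A line search finds a hyperplane separating the current point from the solutions, and the point is projected onto this hyperplane and then onto $\mathbf E$. Versions with conjugate gradient directions appear in [3], [5], [6].

An inertial method [7] starts each iteration from an extrapolated point $y_k+\theta_k(y_k-y_{k-1})$. Abubakar, Kumam and Ibrahim [1] added this step to a method of Sun and Liu [5]. Their main result [1, Theorem 3.5] states that the iterates converge to a solution when $T$ is monotone and Lipschitz continuous, (1) is solvable, $\theta_k\in(0,1)$ and $\sum_k\theta_k\|y_k-y_{k-1}\|<\infty$. The last step of their proof has a gap, described in Example 4.1. Related inertial methods are studied in [8]–[10]. It is also known that methods of this family can converge without a Lipschitz condition [2]–[4], [6], [9].

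The shortest arguments known to us for such methods follow [4]. Recent instances are those of Jin, Wang and Deng [2, Lemma 4.2 and Theorem 4.1], who allow summable extrapolations, and of Hamiss, Alshahrani and Syed [3, Lemma 9 and Theorem 1]. They sum a fourth-power estimate over all iterations and then examine the last step-size rejected by the line search.

We prove the theorem of [1], with continuity in place of Lipschitz continuity, without either of these stages. The tools are classical. The separation inequality (7) is due to Solodov and Svaiter [4]. The treatment of summable errors and the passage from a cluster point to the limit are standard quasi-Fejér reasoning [11]. The principle that an algorithm makes locally uniform progress near a non-solution is familiar from Polak's analysis of descent methods [12]. Our contribution is to combine them so that the lemma on termination of the line search, which is needed in any case, also identifies the limit.

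Section II recalls the algorithm, Section III contains the proof, Section IV gives two examples, and Section V concludes.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathbf{SOL}(T,\mathbf E)$ for the solution set of (1).

## II. THE ALGORITHM

*Definition 2.1:* A mapping $T:\mathbf R^n\to\mathbf R^n$ is monotone if $\langle T(y)-T(x),y-x\rangle\ge0$ for all $x,y\in\mathbf R^n$.

*Definition 2.2:* For a nonempty closed convex set $\mathbf E$, the projection $P_{\mathbf E}(y)$ is the point of $\mathbf E$ nearest to $y$.

Beyond elementary analysis, we use only the following textbook fact.

*Lemma 2.3 ([13, Ch. 4]):* $\|P_{\mathbf E}(y)-P_{\mathbf E}(x)\|\le\|y-x\|$ for all $x,y\in\mathbf R^n$.

*Assumption 1:*

- (a) $\mathbf E\subset\mathbf R^n$ is nonempty, closed and convex.
- (b) $T:\mathbf R^n\to\mathbf R^n$ is continuous and monotone.
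- (c) $\mathbf{SOL}(T,\mathbf E)\ne\emptyset$.

*Assumption 2:* The parameters $\theta_k$ are nonnegative, and the numbers $e_k:=\theta_k\|y_k-y_{k-1}\|$ satisfy $\sum_k e_k<\infty$.

Both assumptions are implied by those of [1], where $T$ is in addition Lipschitz continuous and $\theta_k\in(0,1)$.

*Algorithm 2.4 ([1, Algorithm 2.7]):*

**(S.0)** Fix $Tol\ge0$, $\rho\in(0,1)$, $\zeta>0$, $\sigma>0$ and $y_{-1},y_0\in\mathbf E$. Put $k=0$.

**(S.1)** Put $v_k=y_k+\theta_k(y_k-y_{k-1})$.

**(S.2)** Stop if $\|T(v_k)\|\le Tol$. Otherwise put $d_0=-T(v_0)$ if $k=0$, and if $k>0$ put

$$d_k=-\left(1+\beta_k\frac{\langle T(v_k),d_{k-1}\rangle}{\|T(v_k)\|^2}\right)T(v_k)+\beta_kd_{k-1},\qquad \beta_k=0.01\frac{\|T(v_k)\|}{\|d_{k-1}\|}. \tag{2}$$

**(S.3)** Let $\alpha_k$ be the largest $t\in\{\zeta,\zeta\rho,\zeta\rho^2,\dots\}$ for which

$$-\langle T(v+td),d\rangle\ge\sigma t\|d\|^2 \tag{3}$$

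holds at $(v,d)=(v_k,d_k)$. Put $x_k=v_k+\alpha_kd_k$.

**(S.4)** Stop if $x_k\in\mathbf E$ and $\|T(x_k)\|\le Tol$. Otherwise put

$$y_{k+1}=P_{\mathbf E}\big(v_k-\gamma_kT(x_k)\big),\qquad \gamma_k=\frac{\langle T(x_k),v_k-x_k\rangle}{\|T(x_k)\|^2}. \tag{4}$$

**(S.5)** Increase $k$ by one and return to (S.1).

As in [1], the convergence statement concerns runs that do not stop. We admit $Tol=0$, and treat positive tolerances in Remark 3.4.

*Remark 2.5:* Formula (2) says that $d_k+T(v_k)$ is $\beta_k$ times the component of $d_{k-1}$ orthogonal to $T(v_k)$. That component has norm at most $\|d_{k-1}\|$. Hence

$$\langle T(v_k),d_k\rangle=-\|T(v_k)\|^2,\qquad \|d_k\|\le1.01\,\|T(v_k)\|, \tag{5}$$

and both relations also hold for $k=0$. Since $T(v_k)\ne0$ whenever $d_k$ is computed, we have $d_k\neq0$, so $\beta_{k+1}$ is defined.

## III. CONVERGENCE RESULT

*Lemma 3.1:* Let $T$ be continuous and $\langle T(\bar v),\bar d\rangle<0$. Then there is a single $t\in\{\zeta,\zeta\rho,\zeta\rho^2,\dots\}$ such that (3) holds for all $(v,d)$ in a neighborhood of $(\bar v,\bar d)$.

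*Proof:* At $(\bar v,\bar d)$, as $t\to0$, the left side of (3) has a positive limit and the right side tends to $0$. So (3) holds strictly for some $t=\zeta\rho^i$. For this $t$, both sides are continuous in $(v,d)$. ∎

By (5), the lemma applies at $(v_k,d_k)$, so $\alpha_k$ exists. Multiplying (3) by $\alpha_k$ gives $\langle T(x_k),v_k-x_k\rangle\ge\sigma\alpha_k^2\|d_k\|^2>0$. Thus $T(x_k)\ne0$ and $\gamma_k>0$. The length $s_k:=\gamma_k\|T(x_k)\|$ of the step taken in (4) before projecting satisfies

$$s_k\|T(x_k)\|=\langle T(x_k),v_k-x_k\rangle\ge\sigma\alpha_k^2\|d_k\|^2. \tag{6}$$

*Lemma 3.2:* Let Assumptions 1 and 2 hold for an infinite run of Algorithm 2.4. Then $\{\|y_k-y^*\|\}$ converges for every $y^*\in\mathbf{SOL}(T,\mathbf E)$, and $s_k\to0$.

*Proof:* Let $y^*\in\mathbf{SOL}(T,\mathbf E)$. Monotonicity gives $\langle T(x_k),x_k-y^*\rangle\ge0$, so

$$\gamma_k\langle T(x_k),v_k-y^*\rangle\ge\gamma_k\langle T(x_k),v_k-x_k\rangle=s_k^2.$$

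Using Lemma 2.3 with $P_{\mathbf E}(y^*)=y^*$ and expanding the square, we obtain

$$\|y_{k+1}-y^*\|^2\le\|v_k-y^*-\gamma_kT(x_k)\|^2\le\|v_k-y^*\|^2-s_k^2. \tag{7}$$

Since $\|v_k-y_k\|=e_k$, it follows that

$$\|y_{k+1}-y^*\|\le\|v_k-y^*\|\le\|y_k-y^*\|+e_k. \tag{8}$$

Hence the nonnegative sequence $\|y_k-y^*\|+\sum_{j\ge k}e_j$ is nonincreasing. Its second term tends to $0$, so $\|y_k-y^*\|$ converges. By (8), $\|v_k-y^*\|$ has the same limit, and then (7) gives $s_k\to0$. ∎

*Theorem 3.3:* Under Assumptions 1 and 2, every infinite sequence $\{y_k\}$ generated by Algorithm 2.4 converges to a point of $\mathbf{SOL}(T,\mathbf E)$.

*Proof:* By Lemma 3.2 and (8), $\{v_k\}$ is bounded. Since $T$ is continuous on $\mathbf R^n$, (5) and $\alpha_k\le\zeta$ show in turn that $\{d_k\}$, $\{x_k\}$ and $\{T(x_k)\}$ are bounded. Choose an infinite index set $K$ along which $(v_k,d_k)\to(\bar v,\bar d)$. As $e_k\to0$, also $y_k\to\bar v$ along $K$, so $\bar v\in\mathbf E$.

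Suppose that $T(\bar v)\ne0$. Then $\langle T(\bar v),\bar d\rangle=-\|T(\bar v)\|^2<0$ by (5). The step-size $t$ given by Lemma 3.1 passes the test (3) for all large $k\in K$, so $\alpha_k\ge t$ for these $k$. By (6) and Lemma 3.2,

$$\sigma t^2\|d_k\|^2\le s_k\|T(x_k)\|\longrightarrow0\qquad(k\in K,\ k\to\infty).$$

Thus $\bar d=0$, contradicting $\langle T(\bar v),\bar d\rangle<0$.

Therefore $\bar v\in\mathbf{SOL}(T,\mathbf E)$. By Lemma 3.2 with $y^*=\bar v$, the sequence $\|y_k-\bar v\|$ converges. It tends to $0$ along $K$, so $y_k\to\bar v$. ∎

*Remark 3.4:* In Theorem 3.3 we also have $v_k\to\bar v$, so $T(v_k)\to0$. Under Assumptions 1 and 2, a run with $Tol>0$ must therefore stop after finitely many iterations.

*Remark 3.5:* The usual argument, as in [2], also needs termination of the line search, the separation inequality, convergence of the distances and boundedness. The table lists what it does next and what takes the place of each stage here.

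| Usual argument | Present proof |
|---|---|
| Expand the square of the extrapolated point's distance to a solution and bound the cross terms | Not needed |
| Telescope to obtain $\sum_k\alpha_k^4\Vert d_k\Vert^4<\infty$ | The squeeze (8) |
| Assume that the residuals stay away from $0$ and deduce $\alpha_k\to0$ | Not needed |
| Analyze the line search again, at the rejected step $\alpha_k/\rho$ along a subsequence | Reuse the termination lemma at $(\bar v,\bar d)$ |
| Extract another subsequence to find a solution | The point $\bar v$ is already one |

The alternative route through an explicit Lipschitz bound on the step-sizes, as in [3, Lemma 7], is not needed either.

## IV. EXAMPLES

The first example explains why the proof in [1] cannot simply be abridged. The second illustrates the wider scope of Theorem 3.3.

*Example 4.1:* The proof in [1] arrives at $P_{\mathbf E}(\bar y-\gamma^*T(\bar y))=\bar y$, where $\bar y$ and $\gamma^*$ are subsequential limits of $y_k$ and $\gamma_k$, and infers that $\bar y$ solves (1). Positivity of $\gamma^*$ is not established there. Even for $\gamma^*>0$, the identity says only that $\bar y$ solves a variational inequality. To see the difference, take

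$$T(a,b)=(-b,a),\qquad \mathbf E=\{(a,b)\in\mathbf R^2:b\ge0\}.$$

This $T$ is monotone and $1$-Lipschitz, and $\mathbf{SOL}(T,\mathbf E)=\{(0,0)\}$. Yet $\bar y=(1,0)$ satisfies $P_{\mathbf E}(\bar y-\gamma T(\bar y))=P_{\mathbf E}(1,-\gamma)=\bar y$ for every $\gamma\ge0$. So the inference fails under the hypotheses of [1], although the theorem stated there is true by Theorem 3.3.

*Example 4.2:* Test Problem 4 of [1] has $T(y)=(e^{y^{(1)}}-1,\dots,e^{y^{(n)}}-1)$ and $\mathbf E=\mathbf R^n_+$, where $y^{(i)}$ denotes the $i$th coordinate. This mapping is continuous and monotone, and its only zero is $0\in\mathbf E$. It is not Lipschitz continuous, even on $\mathbf E$. It therefore lies outside the hypotheses of [1, Theorem 3.5] but satisfies Assumption 1.

## V. CONCLUSION

For a solvable, convex-constrained equation with a continuous monotone operator on $\mathbf R^n$, every infinite run of the method of Abubakar, Kumam and Ibrahim with $\sum_k\theta_k\|y_k-y_{k-1}\|<\infty$ converges to a solution. This contains their main theorem. The proof uses one distance inequality, one observation about the line search and one convergent subsequence.
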